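# Counting the revelations needed to escape unknown discontinuous regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DiscoMads algorithm steers away from the discontinuities of a blackbox by placing an exclusion ball around each point that reveals one. This work asks how many revelations are needed. Cost is measured in safety checks: a check either accepts a point or returns one arbitrary revealing point within the exclusion radius. The domain is bounded, the dimension $n\ge2$ is fixed, and no continuity is assumed.

In any finite set of feasible candidates, a deterministic rule uses $O(\rho^{-(n-1)/2})$ checks to find an accepted point at least as good as every candidate that clears the exclusion radius by $\rho$. The usual packing argument gives $O(\rho^{-n})$. For $N$ uniformly drawn candidates, examining them in their order of arrival matches the best safe one with $O(N^{(n-1)/(n+1)})$ checks in expectation. On cubic domains both orders are optimal, in the worst case over blackboxes and checks. Examining the best candidate first can cost $\rho^{-(n+1)/2}$ and $N$ checks, respectively, up to constants. Accepted points are safe when the check is exact. The bounds do not count the evaluations spent inside a check.

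**Keywords**

blackbox optimization, discontinuous functions, oracle complexity, Macbeath regions

## 1 Introduction

### Motivation

A design that lies next to a jump of a simulated quantity may fail under a slight change of operating conditions. Audet, Batailly and Kojtych [2] therefore require the solution of a blackbox problem to stay at a prescribed distance from all jumps and steep slopes. Their algorithm, DiscoMads, compares nearby evaluations, marks those that reveal a large rate of change, and excludes a ball around each of them.

A revelation may discard the incumbent solution, and it may exclude very little else. The algorithm stops its iteration at the first revealing point found, whose ball may barely contain the incumbent. Revelations are also frequent: they account for 152 of the 299 iterations of the typical run reported in [2, Section 5.1].

This raises the following question. *How many revelations are needed to reach a good safe point, and does the answer depend on the order in which the candidates are examined?*

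### Literature review

The analysis in [2] is asymptotic. Under a piecewise continuity assumption, it states that refined points locally minimize a constraint violation function. This does not imply safety, because the remoteness constraint is constant on the unsafe region. The revealing poll was later used to repair [3] and strengthen [4] the convergence theory of direct search for discontinuous objectives. These works do not bound the number of revelations.

Remoteness from a set is a semi-infinite constraint, and adding one ball at a time is an adaptive discretization in the sense of Blankenship and Falk [6]. Tightening the known constraints to obtain feasible points is the approach of Mitsos [14]. The iteration bounds for cutting-set methods [15] and norm-induced cuts [10] rest on a packing argument: two rejected points cannot be close. With a tolerance $\rho$, this argument gives $O(\rho^{-n})$ in the present setting.

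For a convex body given by a separation oracle in dimension two or three, Har-Peled, Jones and Rahul [11] classify a given point set with few queries. They use $O(N^{1/3}\log N)$ queries for $N$ uniform points in a square. The task here is to select one point, in any dimension, and the safe set may be nonconvex and disconnected.

Three ideas are borrowed from convex geometry and adapted to unions of balls: Dudley's approximation theorem [9], the wet part of Bárány and Larman [5], and the volume-sensitive count of Macbeath regions by Arya, Arya, da Fonseca and Mount [1]. To the best of our knowledge, the resulting bounds on the number of checks are new.

### Modeling

The notation follows [2]. The objective is $f=c_0$, the constraints define $\Omega=\{x\in X: c_j(x)\le0,\ 1\le j\le m\}$, and $J\subseteq\{0,\dots,m\}$ indexes the revealing outputs. The open Euclidean ball is denoted $B_r(x)$, with $B_r=B_r(0)$. Given positive $r_{\rm d}$, $\tau$ and $r_{\rm e}$, the unsafe region and its margin are

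$$D=\{y\in X:\exists j\in J,\ \exists z\in X\cap B_{r_{\rm d}}(y),\ |c_j(y)-c_j(z)|>\tau\|y-z\|\},\qquad M=X\cap(D+B_{r_{\rm e}}).$$

The problem is to minimize $f$ on the set $\hat\Omega=\Omega\setminus M$ of *safe* points. Lengths are scaled so that $r_{\rm e}=1$.

**Definition 1.1 (Check).** *A* check *at $x\in X$ either* passes, *or* fails *and returns a* witness *$y\in D$ with $\|x-y\|<1$. It is* exact *if it passes only when $x\notin M$.*

The witness may be chosen adversarially. A safe point always passes, but an inexact check may also pass an unsafe one.

Throughout, $n\ge2$, the set $X\subset\mathbb R^n$ is bounded and Borel with positive volume, and the outputs are real-valued Borel functions. Set

$$p=\frac{n-1}2,\qquad q=\frac{n+1}2,\qquad \Lambda=\operatorname{vol}(X+B_3).$$

The letters $C$ and $\kappa$ denote positive constants that depend only on $n$ and may change between lines. Table 1.1 summarizes the results.

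**Table 1.1.** Worst-case order of the number of checks on a fixed cube of side at least 4.

| rule | finite candidate set, tolerance $\rho$ | $N$ uniform candidates, in expectation |
|---|---|---|
| best first (Proposition 5.3) | $\rho^{-(n+1)/2}$ | $N$ |
| proposed rules (Theorems 4.4 and 4.7) | $\rho^{-(n-1)/2}$ | $N^{(n-1)/(n+1)}$ |
| lower bound (Corollary 5.2) | $\rho^{-(n-1)/2}$ | $N^{(n-1)/(n+1)}$ |

In the plane, the packing bound $\rho^{-2}$ thus drops to $\rho^{-1/2}$, and about $N^{1/3}$ of $N$ random designs need a check.

Section 2 recalls the two mechanisms of DiscoMads, and section 3 describes the proposed rules. Upper bounds are proved in section 4 and lower bounds in section 5. Section 6 discusses limitations.

## 2 Revelation and exclusion in DiscoMads

### 2.1 Revelation

The revealing poll of [2] samples a ball of radius $r_{\rm m}>1+r_{\rm d}$ around the incumbent $x$. Two evaluated points that satisfy the conditions in the definition of $D$ are both known to lie in $D$. Polling with a finite budget, and stopping as soon as such a point is found in $B_1(x)$, gives a check. This check is generally inexact.

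### 2.2 Exclusion

The feasible incumbent of DiscoMads is the best cache point of $\Omega$ outside the known exclusion balls. The following rule isolates this choice from the rest of the algorithm. Let $S\subseteq\Omega$ be a finite set of evaluated candidates, and let $Y$ be the set of witnesses obtained so far.

The *best-first rule with tolerance $\rho\ge0$* repeatedly checks a minimizer of $f$ on $\{x\in S:\operatorname{dist}(x,Y)\ge1+\rho\}$. It stops at the first pass, or when this set is empty.

## 3 Algorithmic approach

Both proposed rules start with $Y=\emptyset$ and $\bar f=\infty$. A failed check adds its witness to $Y$. A passed check at $x$ makes $x$ the incumbent and sets $\bar f=f(x)$. A candidate $x$ is *live* if $f(x)<\bar f$. The last incumbent, if any, is returned.

### 3.1 Cell rule

Define

$$s_y(x)=\|x-y\|^2-1,\qquad g(x)=\min_{y\in Y}s_y(x),$$

with $g=\infty$ if $Y=\emptyset$. For $\delta>0$ and $g(x)\ge2\delta$, the *cell* of $x$ is $x+P(x)$, where

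$$P(x)=\{z:\ \|z\|^2\le\delta,\quad 4|\langle z,x-y\rangle|\le s_y(x)\ \ \forall y\in Y\}.$$

The symmetric convex body $P(x)$ plays the role of a Macbeath region: it measures the room that the known balls leave around $x$. It can only shrink when $Y$ grows. The rule in Figure 1 gives priority to candidates with large cells.

> **Cell rule** (given a finite $S\subseteq\Omega$ and $0<\rho\le1$)
>
> - **opening:** while a live $x\in S$ has $g(x)\ge1$, check such a point with the least $f$.
> - **phases:** for $\delta=\frac14,\frac18,\dots$, up to and including the first $\delta\le\rho$, set $V\leftarrow\operatorname{vol}(B_{\sqrt\delta})$. While a live $x\in S$ has $g(x)\ge2\delta$, repeat:
>   - **stage:** while a live $x\in S$ has $g(x)\ge2\delta$ and $\operatorname{vol}P(x)\ge V$, check such a point with the least $f$;
>   - **update:** $V\leftarrow V/2$.

**Figure 1.** The cell rule. The quantities $g$ and $P$ always refer to the current $Y$ and $\delta$.

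### 3.2 Arrival rule

Points $x^1,\dots,x^N$ are drawn one at a time, uniformly in $X$ and independently of all earlier draws and checks. The *arrival rule* evaluates $x^k$, and checks it if and only if it belongs to the current set

$$F=\{x\in\Omega: f(x)<\bar f,\ \operatorname{dist}(x,Y)\ge1\}.$$

The rule has no parameter. It combines pure adaptive search [16] with selective sampling [8], and the contribution lies in its analysis.

## 4 Complexity analysis

### 4.1 Preliminaries

Let $U_a(Y)=\{x\in\mathbb R^n:\operatorname{dist}(x,Y)<a\}$, which is empty for $a\le0$. The first lemma is a simple form of Kneser's inequality [12].

**Lemma 4.1 (Shells).** *If $Y\subseteq X+B_1$, $0<b\le2$ and $a\le b$, then*
$$\operatorname{vol}\big(U_b(Y)\setminus U_a(Y)\big)\le n\Lambda\,\frac{b-a}{b}.$$

*Proof.* Since $\operatorname{vol}U_b(Y)\le\Lambda$, the case $a\le0$ is clear. Let $a>0$, and suppose first that $Y$ is finite. The Voronoi region of $y\in Y$ is convex and contains $y$. The homothety of center $y$ and ratio $a/b$ therefore maps its part in $B_b(y)$ into its part in $B_a(y)$. Summing over $y$ gives $\operatorname{vol}U_a(Y)\ge(a/b)^n\operatorname{vol}U_b(Y)$.

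This inequality extends to any $Y$ by exhausting a countable dense subset. The claim follows from $1-(a/b)^n\le n(b-a)/b$. ∎

**Lemma 4.2 (Lenses).** *If $0<\delta\le1$ and $\|x-y\|\le1-\delta$, then $\operatorname{vol}(B_{1/2}(x)\cap B_{1/2}(y))\ge\kappa\delta^q$.*

*Proof.* Consider the cylinder centered at $(x+y)/2$, with axis through $x$ and $y$, half-length $\delta/4$ and radius $\sqrt\delta/4$. Each of its points has squared distance at most $(\frac12-\frac\delta4)^2+\frac\delta{16}<\frac14$ from both $x$ and $y$. ∎

Two classical facts are also used.

- A convex body $Q\subset\mathbb R^n$ with centroid $b$ satisfies $b-Q\subseteq n(Q-b)$ [7]. Hence $Q-Q\subseteq(n+1)(Q-b)$.
- An origin-symmetric convex body $P$ and its polar $P^\circ$ satisfy Mahler's inequality $\operatorname{vol}P\cdot\operatorname{vol}P^\circ\ge4^n/(n!)^2$ [13].

### 4.2 Analysis of the cell rule

Each failed check consumes half of a cell. Large cells are soon exhausted because they lie in a thin shell. Small cells are controlled by the next lemma. Its use of polar bodies, and the final summation over volumes, follow the strategy of [1] for a fixed convex body.

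**Lemma 4.3 (Small cells).** *Fix a finite set $Y$ and $0<\delta\le\frac14$. Let $Z\subseteq X$ be finite, with $g(x)\ge2\delta$ and $\operatorname{vol}P(x)\le W$ for all $x\in Z$. Then*
$$\operatorname{vol}\bigcup_{x\in Z}\big(x+P(x)\big)\le C\Lambda W^2\delta^{-n}.$$

*Proof.* Let $\lambda=16(n+1)$.

*i) Dual cells.* For $x\in Z$, define
$$Q(x)=\operatorname{conv}\Big(\overline B_{\sqrt\delta}\cup\Big\{\frac{\delta(y-x)}{s_y(x)}:y\in Y\Big\}\Big),$$
and let $b(x)$ be its centroid. The polar $P(x)^\circ$ is the convex hull of $\overline B_{1/\sqrt\delta}$ and the points $\pm4(y-x)/s_y(x)$. Since $0\in Q(x)$, it follows that $\frac\delta4P(x)^\circ\subseteq Q(x)-Q(x)$. The centroid inclusion then gives
$$b(x)+\tfrac{4\delta}\lambda P(x)^\circ\subseteq Q(x).\tag{4.1}$$

The *dual cell* of $x$ is the set $x+b(x)+\frac{2\delta}\lambda P(x)^\circ$. By Mahler's inequality, its volume is at least $\kappa\delta^n/W$. It lies in $x+Q(x)$, and hence in $X+B_1$, because $\delta t/(t^2-1)\le\frac12\sqrt{1+2\delta}<1$ for $t\ge\sqrt{1+2\delta}$.

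*ii) An inequality.* For $x,x'\in Z$ and $\xi\in Q(x)$,
$$\langle x'-x,\xi\rangle\le\delta+\tfrac14\|x'-x\|^2.\tag{4.2}$$
It suffices to verify this on the generators of $Q(x)$. For $\|\xi\|\le\sqrt\delta$, it follows from the arithmetic-geometric mean inequality. For $y\in Y$, the inequality $s_y(x')\ge0$ reads
$$2\langle x'-x,y-x\rangle\le s_y(x)+\|x'-x\|^2.$$
Multiplying by $\delta/(2s_y(x))$ and using $s_y(x)\ge2\delta$ gives (4.2).

*iii) Intersecting dual cells.* Suppose that the dual cells of $x$ and $x'$ share a point $x+\xi=x'+\xi'$. Set $z=x-x'=\xi'-\xi$, and let $e\in\frac{2\delta}\lambda P(x')^\circ$. By (4.1), $\xi\in Q(x)$ and $\xi'+e\in Q(x')$. Applying (4.2) at both points yields
$$\|z\|^2+\langle z,e\rangle=\langle z,\xi'+e\rangle+\langle-z,\xi\rangle\le2\delta+\tfrac12\|z\|^2.$$
Thus $\langle z,e\rangle\le2\delta$ for every such $e$, which means that $z\in\lambda P(x')$.

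Now let $u\in P(x)$ and $y\in Y$. Since $\|z\|\le\lambda\sqrt\delta$ and $\delta\le s_y(x')/2$,
$$\begin{aligned}
4|\langle u,x'-y\rangle|&\le s_y(x)+4\lambda\delta\\
&=s_y(x')+2\langle z,x'-y\rangle+\|z\|^2+4\lambda\delta\\
&\le\Big(1+\frac\lambda2+\frac{\lambda^2}2+2\lambda\Big)s_y(x')\ \le\ \lambda^2s_y(x').
\end{aligned}$$
Hence $u\in\lambda^2P(x')$, and therefore $x+P(x)\subseteq x'+2\lambda^2P(x')$.

*iv) Covering.* Take a maximal subset $Z'\subseteq Z$ whose dual cells are pairwise disjoint. By *i)*, it has at most $C\Lambda W\delta^{-n}$ elements. By maximality and *iii)*, the sets $x'+2\lambda^2P(x')$, $x'\in Z'$, cover all the cells. Each of these sets has volume at most $CW$. ∎

**Theorem 4.4.** *Let $S\subseteq\Omega$ be finite and $0<\rho\le1$. For any check, the cell rule stops after at most*
$$C\Lambda\,\rho^{-(n-1)/2}$$
*checks, of which at most $C\log^2(2/\rho)$ pass. If $x\in S$ satisfies $\operatorname{dist}(x,D)\ge1+\rho$, then the rule returns a point $\hat x$ that passed its check, with $f(\hat x)\le f(x)$. If the check is exact, any returned point is safe.*

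*Proof.* Observe first that $g$, the cells and the set of live points can only decrease. A checked point is never checked again: after a pass it is not live, and after a failure it has $g<0$.

*i) Opening.* If the check at $x$ fails with witness $y$, every later point $x'$ of the opening has $\|x'-y\|\ge\sqrt2$. Thus $\|x'-x\|>\sqrt2-1$, and there are at most $C\Lambda$ failures. Afterwards, each phase $\delta$ starts with $g<4\delta$ and ends with $g<2\delta$ on all live candidates.

*ii) Passes.* A pass ends the opening or the current stage, because the checked point had the least $f$ among those that qualified.

If $g(x)\ge2\delta$, then $P(x)\supseteq B_{\delta/3}$, because $(t^2-1)/(4t)\ge\delta/3$ for $t\ge\sqrt{1+2\delta}$. A phase therefore ends at the latest with the first stage in which $V\le\operatorname{vol}B_{\delta/3}$. It has at most $C\log(1/\delta)$ stages, which gives the bound on passes.

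*iii) Half-cells.* Fix a phase $\delta$, and let $Y_0$ be the set of witnesses at its start. With a failure at $x$ with witness $y$, associate
$$H=\{x+z:\ z\in P(x),\ \langle z,x-y\rangle\le0\},$$
where $P(x)$ is taken just before the check. By symmetry, $\operatorname{vol}H\ge V/2$. For $x+z\in H$ and every earlier witness $y'$, the definition of $P(x)$ gives
$$\delta\le\tfrac12s_{y'}(x)\le s_{y'}(x+z)\le\tfrac32s_{y'}(x)+\delta.\tag{4.3}$$
For the new witness,
$$s_y(x+z)=s_y(x)+2\langle z,x-y\rangle+\|z\|^2<\delta.$$
So $g\ge\delta$ on $H$ before the check, and $g<\delta$ on $H$ from then on. The half-cells of one phase are consequently pairwise disjoint.

Some $y'\in Y_0$ has $s_{y'}(x)<4\delta$. By (4.3), $H\subseteq U_{1+4\delta}(Y_0)\setminus U_1(Y_0)$. Lemma 4.1 bounds the volume of this shell by $4n\Lambda\delta$. A stage with threshold $V$ thus has at most $8n\Lambda\delta/V$ failures.

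*iv) A second bound for a stage.* Let $Z$ be the set of points that fail during the stage. At the start of the stage, each of them was live with $g(x)\ge2\delta$. Each also had $\operatorname{vol}P(x)<2V$, by the stopping condition of the previous stage or by the initial choice of $V$.

Each half-cell lies in the cell that its center had at the start of the stage. Lemma 4.3, applied at that time with $W=2V$, gives $|Z|\,V/2\le C\Lambda V^2\delta^{-n}$.

*v) Summation.* By *iii)* and *iv)*, a stage has at most
$$C\Lambda\min\{\delta/V,\ V/\delta^n\}$$
failures. The two terms are equal at $V=\delta^q$. Since $V$ is halved between stages, the sum over a phase is bounded by two geometric series, with total $C\Lambda\delta^{-p}$. The last phase has $\delta\ge\rho/4$, and $p\ge\frac12$. The sum over phases is therefore at most $C\Lambda\rho^{-p}$. This also absorbs the opening and the passes, since $\Lambda\ge\operatorname{vol}B_3$.

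*vi) Returned point.* At the end, every live candidate has $g<2\rho$. If $\operatorname{dist}(x,D)\ge1+\rho$, then $g(x)>2\rho$ because $Y\subseteq D$. So $x$ is not live, that is, $\bar f\le f(x)$. ∎

The bound depends neither on the size of $S$ nor on $f$, $r_{\rm d}$ or $\tau$.

### 4.3 Analysis of the arrival rule

The next two lemmas are counterparts, for unions of unit balls, of Dudley's theorem [9] and of the wet part estimate in [5].

**Lemma 4.5 (Few balls suffice).** *Let $Y\subseteq X+B_1$ and $0<\delta\le1$. There is a set $Y'\subseteq Y$ with at most $C\Lambda\delta^{-p}$ elements such that $U_{1-\delta}(Y)\subseteq U_1(Y')$.*

*Proof.* Start with $Y'=\emptyset$, and consider $\epsilon=\frac12,\frac14,\dots$, up to and including the first $\epsilon\le\delta$. While there is a point $x\in U_{1-\epsilon}(Y)\setminus U_1(Y')$, add to $Y'$ a point $y\in Y$ with $\|x-y\|<1-\epsilon$.

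The lens $B_{1/2}(x)\cap B_{1/2}(y)$ misses $B_{1/2}(y')$ for each earlier $y'\in Y'$, because $\|x-y'\|\ge1$. The lenses are therefore pairwise disjoint.

Moreover, $\operatorname{dist}(x,Y)\ge1-2\epsilon$. This is trivial in the first round, and in later rounds it follows from the completion of the previous one. The lens thus lies in $U_{1/2}(Y)\setminus U_{1/2-2\epsilon}(Y)$. By Lemmas 4.1 and 4.2, the round adds at most $4n\Lambda\epsilon/(\kappa\epsilon^q)\le C\Lambda\epsilon^{-p}$ points. Summing over the rounds concludes the proof. ∎

Given a Borel set $F\subseteq X$ and $t>0$, a point $x\in F$ is *$t$-shallow* if some open unit ball $B$ containing $x$ has $\operatorname{vol}(F\cap B)\le t$.

**Lemma 4.6 (Shallow points).** *The $t$-shallow points of $F$ have volume at most $C_1\Lambda t^{1/q}$, where $C_1$ depends only on $n$.*

*Proof.* The case $t>1$ is trivial. Otherwise, let $\delta=t^{1/q}$ and
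$$Y=\{y\in X+B_1:\operatorname{vol}(F\cap B_1(y))\le t\}.$$
The shallow points form the set $F\cap U_1(Y)$. With $Y'$ from Lemma 4.5, this set is covered by $F\cap U_1(Y')$ and the shell $U_1(Y)\setminus U_{1-\delta}(Y)$. Its volume is at most $C\Lambda t\delta^{-p}+n\Lambda\delta$, and $t\delta^{-p}=\delta$. ∎

**Theorem 4.7.** *For any check and any $N\ge1$, the expected number of checks made by the arrival rule is at most*
$$C\Lambda\Big(\frac N{\operatorname{vol}X}\Big)^{\frac{n-1}{n+1}}.$$
*If a drawn point $x^k$ is safe, then the rule returns a point $\hat x$ that passed its check, with $f(\hat x)\le f(x^k)$. If the check is exact, any returned point is a best safe point of the sample.*

*Proof.* A safe point is never excluded and always passes. After it is drawn, $\bar f$ is at most its value. This proves the last two statements.

Enlarge $C_1$ so that $C_1\ge1$ and $C_1\operatorname{vol}B_3\ge1$. Let $F_k$ be the set $F$ after $k$ draws, and put $V_k=\operatorname{vol}F_k$ and $u_k=V_k/(4C_1\Lambda)$. Condition on the first $k$ steps, suppose that $V_k>0$, and let $t=u_k^q$. Then $t\le u_k\le V_k/4$.

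By Lemma 4.6, the $t$-shallow points of $F_k$ have volume at most $V_k/4$. The same holds for the points $x\in F_k$ such that
$$\operatorname{vol}\{z\in F_k:f(z)\ge f(x)\}<V_k/4.$$
Indeed, these points form an increasing countable union of superlevel sets of $f$ in $F_k$, each of volume less than $V_k/4$.

With probability at least $V_k/(2\operatorname{vol}X)$, the next draw falls in $F_k$ outside these two sets. Its check then removes a volume of at least $t$ from $F_k$, whether it passes or fails, and whatever the witness. Writing $\bar u_k=\mathbb E\,u_k$ and using Jensen's inequality,
$$\bar u_{k+1}\le\bar u_k-\frac{\mathbb E\,u_k^{q+1}}{2\operatorname{vol}X}\le\bar u_k-\frac{\bar u_k^{\,q+1}}{2\operatorname{vol}X}.$$

As long as $\bar u_{k+1}>0$, the convexity of $u\mapsto u^{-q}$ gives $\bar u_{k+1}^{-q}\ge\bar u_k^{-q}+q/(2\operatorname{vol}X)$. Hence $\bar u_k\le(2\operatorname{vol}X/(qk))^{1/q}$ for $k\ge1$. The expected number of checks is
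$$\sum_{k=0}^{N-1}\frac{\mathbb E\,V_k}{\operatorname{vol}X}\le1+C\Lambda\Big(\frac N{\operatorname{vol}X}\Big)^{1-1/q}.$$
The first term is absorbed by the second, because $\Lambda\ge\max\{\operatorname{vol}X,\operatorname{vol}B_3\}$. Finally, $1-1/q=(n-1)/(n+1)$. ∎

The theorem also yields a procedure that escapes the margin using blackbox evaluations only. Draw uniform points of $X$ until one lies in $\Omega$ and outside the known exclusion balls, and adopt it. Around this point $x$, draw independent uniform points of $B_{r_{\rm m}}(x)$, without mesh rounding, and evaluate those in $X$. Continue until a witness is revealed, possibly forever. If one is revealed, record it, abandon $x$ and resume drawing.

**Corollary 4.8.** *Suppose that $v=\operatorname{vol}\hat\Omega>0$. Suppose also, as in the piecewise continuity assumption of [2], that for each $j\in J$ every $y\in X$ lies in the closure of an open set $O\subseteq X$ such that the restriction of $c_j$ to $O\cup\{y\}$ is continuous. Then, almost surely, the procedure eventually adopts a safe point and keeps it forever. The expected number of abandoned points is at most $C\Lambda v^{-(n-1)/(n+1)}$.*

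*Proof.* Let $x\in M$. Choose $y\in D\cap B_1(x)$, and a point $z$ that shows $y\in D$. All the inequalities involved are strict. By the continuity assumption, they persist on $O_y\times O_z$ for some nonempty open sets $O_y\subseteq X\cap B_1(x)$ and $O_z\subseteq X\cap B_{r_{\rm m}}(x)$. The poll almost surely hits both sets, so $x$ is abandoned in finite time.

The first safe draw is adopted and is never abandoned. Let $\nu$ be the number of draws before it, and let $X'=X\setminus\hat\Omega$. Then $\mathbb E\,\nu=\operatorname{vol}(X')/v$, and there is nothing to prove if this is zero. Given $\nu$, the earlier draws are independent and uniform in $X'$.

The count in Theorem 4.7 uses no property of a witness other than $\|x-y\|<1$. It therefore applies on $X'$, and bounds the conditional expectation of the number of abandoned points by $C\Lambda(\nu/\operatorname{vol}X')^{p/q}$. Jensen's inequality concludes the proof. ∎

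## 5 Worst-case instances

In this section, $X=[0,L]^n$ with $L\ge4$, so that $L^n\le\Lambda\le CL^n$. The parameters $r_{\rm d},\tau>0$ are arbitrary. There is one constraint $c_1$, which is negative everywhere, and $J=\{1\}$. An *instance* consists of a blackbox and an exact check. A method sees only the outcome and the witness of a check.

### 5.1 A lower bound for all methods

**Theorem 5.1.** *Let $0<\rho\le\frac16$ and $E\in\mathbb N$. There is a random instance, with $f=0$ and $c_1$ piecewise constant, that has the following properties.*

*(i) The set $\{x\in X:\operatorname{dist}(x,D)\ge1+\rho\}$ contains a ball of radius $\rho$ and has volume at least $\kappa\rho^q$.*

*(ii) Any randomized method that makes at most $T$ checks and $E$ evaluations, at points of its choice, returns a safe point with probability at most*
$$\tfrac18+C(T+1)L^{-n}\rho^p.$$

*Proof.* *i) Obstacles.* Let $\mathcal H=\{2,5,8,\dots\}\cap[2,L-2]$, and let $G$ be the union of the disjoint slabs $\{|x_n-h|<1-\rho\}$, $h\in\mathcal H$. Every point of $X$ is within distance $1-\rho$ of $X\setminus G$. There are therefore a finite set $A\subset\operatorname{int}(X)\setminus G$ and a measurable map $\pi:X\to A$ with $\|x-\pi(x)\|\le1-\rho/2$ for all $x$.

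*ii) Sites.* Write $x=(x',x_n)$. A *site* is a point $w=(w',h)$, where $h\in\mathcal H$ and $w'$ belongs to a grid of step $8\sqrt\rho$ in $[1,L-1]^{n-1}$. There are $\mu\ge\kappa L^n\rho^{-p}$ sites. Define
$$K_w=\{x:\|x'-w'\|\le\sqrt\rho,\ |x_n-h|\le\rho\},\qquad R_w=\{a\in A:\operatorname{dist}(a,K_w)<1+2\rho\}.$$

Let $a\in R_w$, and take $x\in K_w$ with $\|a-x\|<1+2\rho$. Since $a\notin G$, one has $|a_n-x_n|\ge1-2\rho$, and hence $\|a'-x'\|^2<8\rho$. It follows that $\|a'-w'\|<4\sqrt\rho$. Also $|a_n-h|<1+3\rho\le\frac32$. The sets $R_w$ are thus pairwise disjoint.

*iii) Instances.* Choose $0<\eta\le\rho/4$ such that the balls $B_{2\eta}(a)$, $a\in A$, are disjoint and contained in $X$. Choose $0<\sigma<\min\{\eta/2,r_{\rm d}\}$ such that $|A|E(\sigma/\eta)^n\le\frac18$. Draw independently a uniform site $w$ and, for each $a\in A$, a uniform point $\tilde a\in B_\eta(a)$. Let
$$c_1=-1-2\tau\sigma\ \text{ on }\bigcup_{a\in A\setminus R_w}\overline B_\sigma(\tilde a),\qquad c_1=-1\ \text{ elsewhere.}$$

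For $a\notin R_w$, any $z$ with $\sigma<\|z-\tilde a\|<\min\{2\sigma,r_{\rm d}\}$ shows that $\tilde a\in D$. Conversely, the two points of a revealing pair are less than $2\sigma$ apart, and one of them lies in one of the balls. Every point of $D$ is thus within distance $\eta+3\sigma<\rho$ of $A\setminus R_w$. Hence $\operatorname{dist}(K_w,D)\ge1+\rho$, which proves (i).

The check at $x$ returns $\tilde a$, with $a=\pi(x)$, whenever $a\notin R_w$. This is a valid witness because $\|x-\tilde a\|<1$. Otherwise, the check gives any exact answer.

*iv) Reference run.* Run the method with the same random choices and budgets, but with $R_w$ replaced by $\emptyset$. This run is independent of $w$. Call it *lucky* if it evaluates a point of some $\overline B_\sigma(\tilde a)$ before a check has returned $\tilde a$.

Fix $a$. Until such an evaluation occurs or $\tilde a$ is returned, the run agrees with one in which the ball around $\tilde a$ is erased. The evaluation points of the latter run, up to the return of $\tilde a$, do not depend on $\tilde a$. Each lies in $\overline B_\sigma(\tilde a)$ with probability at most $(\sigma/\eta)^n$. By a union bound, the reference run is lucky with probability at most $\frac18$.

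Suppose that the run is not lucky, and that $\pi$ maps neither a checked point nor the returned point into $R_w$. Then the true run coincides with the reference run, and its returned point is unsafe. As the sets $R_w$ are disjoint, the second condition fails for at most $T+1$ sites. The probability of success is therefore at most $\frac18+(T+1)/\mu$. ∎

**Corollary 5.2.** *Consider methods with an arbitrary finite budget of evaluations.*

*(i) Let $\rho$ be small enough, depending on $n$, and let the finite set $S$ meet every ball of radius $\rho$ contained in $X$. A method that returns a safe point with probability at least $\frac12$ whenever some $x\in S$ has $\operatorname{dist}(x,D)\ge1+\rho$ makes at least $\kappa\Lambda\rho^{-(n-1)/2}$ checks in expectation on some instance.*

*(ii) Let $N/\operatorname{vol}X$ be large enough, depending on $n$. A method that returns a safe point whenever a sample of $N$ uniform points contains one makes at least $\kappa\Lambda(N/\operatorname{vol}X)^{(n-1)/(n+1)}$ checks in expectation on some instance.*

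*Proof.* For (ii), choose $\rho$ so that the volume bound in Theorem 5.1(i) equals $L^n/N$. The sample then contains a safe point with probability at least $1-1/e>\frac12$.

In both cases, the method succeeds with probability at least $\frac12$ on the random instance. Let $\bar T$ be its expected number of checks. By Markov's inequality, it still succeeds with probability at least $\frac14$ when limited to $4\bar T$ checks. Theorem 5.1(ii) gives $4\bar T+1\ge\kappa L^n\rho^{-p}$. ∎

### 5.2 Cost of examining the best candidate first

**Proposition 5.3.** *(i) For $0<\rho\le\frac16$, the best-first rule makes at most $C\Lambda\rho^{-(n+1)/2}$ checks. For some $S$ and some instance with a linear objective, it makes at least $\kappa\Lambda\rho^{-(n+1)/2}$.*

*(ii) With tolerance $0$ and $N$ uniform candidates, it makes at least $(N-1)/4$ checks in expectation on some instance with a linear objective.*

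*Proof.* Let $r=(1+\rho)/2$. With each failure at $x$ with witness $y$, associate the lens $B_r(x)\cap B_r(y)\subseteq X+B_1$. These lenses are disjoint, because later checked points are at distance at least $2r$ from $y$. By Lemma 4.2 and scaling, each has volume at least $\kappa\rho^q$. This proves the upper bound.

For the lower bounds, let $f(x)=x_n$ and $c_1(x)=-1+2\tau\min\{x_n-L/2,0\}$. Then $D\supseteq X\cap\{x_n\le L/2\}$. Let $e_n$ be the last coordinate vector.

For (i), let $S$ consist of the points of $2\sqrt\rho\,\mathbb Z^{n-1}\times2\rho\,\mathbb Z$ in $X\cap\{x_n\ge1\}$. When $1\le x_n\le L/2$, the check returns $x-(1-\rho/2)e_n$. Every other point of $S$ at the same height has squared distance at least $4\rho+(1-\rho/2)^2\ge(1+\rho)^2$ from this witness. Every higher point is at distance at least $1+3\rho/2$. All candidates with $x_n\le L/2$ are therefore checked, and there are at least $\kappa L^n\rho^{-q}$ of them.

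For (ii), the check returns $(x',0)$ when $x_n<1$, and $x-(1-N^{-3})e_n$ when $1\le x_n\le L/2$. With probability at least $1-1/(4N)$, the heights of the candidates differ pairwise by at least $N^{-3}$. In that case, every candidate with $1\le x_n\le L/2$ is checked. The expected number of such candidates is at least $N/4$, and the exceptional event contributes at most $\frac14$ to it. ∎

### 5.3 Cost of replacing balls by boxes

**Proposition 5.4.** *Let $L=4$ and $0<\rho\le\frac1{12}$. If the margin, the witnesses and the distance to $D$ are defined with $\|\cdot\|_\infty$, then Theorem 5.1 holds with $p$ replaced by $n-1$ and $q$ by $n$.*

*Proof.* Only steps *i)* and *ii)* change. Let $\mathbf 1=(1,\dots,1)$, $o=2\cdot\mathbf 1$ and $\ell(x)=\langle x-o,\mathbf 1\rangle/n$. Take
$$G=\{x:\|x-o\|_\infty<\tfrac32,\ |\ell(x)|<1-\rho\}.$$
From any point of $G$, a move along $\mathbf 1$ or $-\mathbf 1$ of maximum norm at most $1-\rho$ reaches $X\setminus G$. So $A$ and $\pi$ exist as before.

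As sites, take $\kappa\rho^{-(n-1)}$ or more points of $\{\ell=0,\ \|w-o\|_\infty\le\frac14\}$ that are $8n\rho$-separated in the maximum norm. Let $K_w=w+[-\rho,\rho]^n$.

A point $a\in R_w$ satisfies $\|a-w\|_\infty<1+3\rho\le\frac54$. Since $a\notin G$, this forces $|\ell(a)|\ge1-\rho$. Let $s$ be the sign of $\ell(a)$. The coordinates of $s(a-w)$ are less than $1+3\rho$ and have mean at least $1-\rho$. Hence $\|a-s\mathbf 1-w\|_\infty<4n\rho$, and the sets $R_w$ are disjoint. ∎

With boxes, the number of checks is thus at least of order $\rho^{-(n-1)}$, the square of the optimal order for balls.

## 6 Discussion

This work determines the worst-case order of the number of safety checks needed to select a good point away from unknown discontinuities. No smoothness of the blackbox is required, because the curvature of the exclusion balls supplies the necessary regularity. The order of examination matters: in the worst case, always checking the most promising candidate loses a factor $1/\rho$. The shape matters as well. A fixed ellipsoid retains the upper bounds after a linear change of variables, whereas a box does not.

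Three limitations should be kept in mind. First, the bounds count checks. The evaluations needed inside an exact check cannot be bounded without a quantitative assumption on the discontinuities, as the small balls of section 5.1 show. Second, the constants grow with $n$ and were not optimized, and no numerical tests were conducted. Third, Proposition 5.3 concerns the best-first rule with unfavorable witnesses, and is not a lower bound for the complete mesh-based DiscoMads algorithm.

Both proposed rules act on evaluated candidates and known witnesses, which DiscoMads already stores. They could therefore serve to choose the center of its revealing poll. Whether such a variant can combine the present bounds with the local optimality conditions of [2] is left open.
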